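# A Uniform Bound on the Number of Exact States of Sigmoid Single-Layer Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alquézar and Sanfeliu (1995) observed that a sigmoid single-layer recurrent neural network (SLRNN) can emulate a finite state machine (FSM) with no numerical error, using rational numbers as state codes. We ask how many states a network of given size can handle in this way, when the weights are arbitrary real numbers and the codes may be arbitrarily long. We prove that this number is bounded in terms of the architecture alone. The same bound holds for algebraic codes of unrestricted degree. Hence a logistic or tanh network whose reachable states are all algebraic is an FSM of uniformly bounded size. Likewise, the algebraic cycles of a map $y\mapsto\tanh(Wy+b)$ have length bounded in terms of the dimension. The result fails for real codes and for saturated-linear units. Conversely, every FSM has an exact rational implementation in a sufficiently large first-order sigmoid SLRNN.

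## 1 Introduction

A network of hard-limiters represents each state of an FSM by fixed vectors of activations (Minsky 1967; Alon *et al.* 1991). With sigmoid units, a state is usually represented by a region, inside which the activations drift (Omlin and Giles 1996; Carrasco *et al.* 2000). Alquézar and Sanfeliu (1995) pointed out a third possibility. The sigmoid $g_{s3}(\sigma)=1/(1+3^{-\sigma})$ is rational at the integers, so a suitably designed network stays on rational codes forever. This raises a question that does not seem to have been considered: can a fixed number of sigmoid units emulate ever larger machines exactly, by using longer codes and larger weights?

Earlier work does not settle the matter. With saturated-linear units, one fixed network with rational states is Turing universal (Siegelmann and Sontag 1995). Two sigmoid units with real states can already be chaotic (Wang 1991). Networks of fixed precision are finite-state, but their number of states depends on the precision (Korsky and Berwick 2019; see also Nowak *et al.* 2026). For $g_{s3}$ with rational weights and codes, finiteness is elementary because the net inputs are bounded integers, but this bound grows with the weights.

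The question is a transcendental analogue of the uniform boundedness conjecture of Morton and Silverman (1994) for algebraic maps. Unit equations give bounds for rational functions in that setting, which depend on the primes of bad reduction (e.g. Canci and Vishkautsan 2016). No bound holds for general transcendental maps, since entire functions can have any prescribed numbers of algebraic cycles (Krumm *et al.* 2023).

This paper shows that the answer is negative, with a bound that is independent of the weights, the precision and the number field. We first translate exact runs into equations over a multiplicative group of bounded rank (Section 2). The bound is then derived for first-order, second-order and higher-order networks together (Section 3). Finally, we construct exact implementations and show that the hypotheses are needed (Section 4).

## 2 A Multiplicative Model of the Exact Runs of a Sigmoid SLRNN

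### 2.1 Basic definitions and background

An SLRNN of *type* $(N,m,k)$ has $N$ units and an alphabet of $m$ symbols. On reading the symbol $a$, it updates its state $y\in\mathbb R^N$ by

$$y_i(t)=\tanh P_{a,i}\big(y(t-1)\big)\qquad\text{for }1\le i\le N, \tag{1}$$

where $P_{a,i}$ is an arbitrary real polynomial of degree at most $k\ge1$ in each variable. First-order and second-order SLRNNs have $k=1$, whatever the input encoding. Logistic units of any base $b>1$ are covered by the change of code $y\mapsto2y-1$, because $2/(1+b^{-\sigma})-1=\tanh(\frac12\sigma\log b)$.

Let $\mathbb A$ be the field of real algebraic numbers. A state is *exact* if it lies in $\mathbb A^N$. An *exact run* of length $T$ is a sequence of exact states $y(0),\dots,y(T)$ that obeys (1) for some input string.

From now on, *constant*, *bounded* and $\ll$ refer to bounds that depend only on the type. We put

$$r=mN(k+1)^N,\qquad R=(2k+1)^N .$$

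Products, quotients, logarithms and exponentials of vectors are taken coordinatewise. We write $x^\alpha=\prod_j x_j^{\alpha_j}$ and $x_J=(x_j)_{j\in J}$.

For an algebraic number $x$, let $\deg x$ be its degree and $h(x)$ its absolute logarithmic height. For a reduced fraction, $h(p/q)=\log\max(|p|,|q|)$. The height of a vector will mean the largest height of its coordinates. We use the following standard facts (Bombieri and Gubler 2006, Chap. 1).

- $h(xy)\le h(x)+h(y)$, $\;h(x+y)\le h(x)+h(y)+\log2$, and $h(x^q)=|q|\,h(x)$ for $q\in\mathbb Q$.
- $|x|\le e^{h(x)\deg x}$.
- The roots of a nonzero polynomial of bounded degree, with coefficients of height at most $H$, have height $\ll1+H$.
- Only finitely many numbers have degree and height below given bounds (Northcott). The only positive number of height zero is 1 (Kronecker).

Three deeper results are needed. The first is due to Baker (1975, Theorem 2.1). The others are Theorems 1.1 and 2.1 of Evertse *et al.* (2002), the latter adjusted to our height of vectors. In them, $\Delta$ is a subgroup of $(\overline{\mathbb Q}^*)^p$ of finite rank $\rho$.

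**(B)** Logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are linearly independent over $\overline{\mathbb Q}$.

**(E1)** For $c_1,\dots,c_p\in\overline{\mathbb Q}^*$, the equation $\sum_l c_lX_l=1$ has at most $\exp((6p)^{3p}(\rho+1))$ solutions $X\in\Delta$ in which no subsum on the left vanishes.

**(E2)** Let $p\ge2$ and $\varepsilon_p=p^{-2}\exp(-(4p)^{3p})$. The points $XZ$ with
$$X\in\Delta,\qquad Z\in(\overline{\mathbb Q}^*)^p,\qquad \sum_l X_lZ_l=1,\qquad h(Z)\le\varepsilon_p(1+h(X))$$
lie in at most $\exp((5p)^{3p}(\rho+1))$ proper linear subspaces of $\overline{\mathbb Q}^p$.

### 2.2 Construction of the model

Let $u(x)=(x-1)/(x+1)$, so that $\tanh\sigma=u(e^{2\sigma})$. A *transfer function* is a function

$$\phi(x)=P\big(u(x_1),\dots,u(x_N)\big)=\frac{A(x)}{B(x)},\qquad B(x)=\prod_{j=1}^N(1+x_j)^k, \tag{2}$$

where the polynomial $P$, and hence $A$, has coefficients in $\mathbb A$ and degree at most $k$ in each variable.

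Given a network, let $\mathcal W\subset\mathbb R$ be the $\mathbb A$-vector space spanned by the coefficients of all the $P_{a,i}$. Its dimension is at most $r$. Define

$$\Gamma=\{\xi\in\mathbb A_{>0}:\ \log\xi\in\mathcal W\}.$$

This group is closed under rational powers, and by (B) its rank is at most $r$. Once a basis $(\theta_l)$ is chosen, each $\xi\in\Gamma$ has a unique expression $\xi=\prod_l\theta_l^{e_l(\xi)}$ with $e_l(\xi)\in\mathbb Q$.

A *step* is a tuple $(a,i,x,\xi)$ with $x\in\Gamma^N$, $\xi\in\Gamma$ and $\log\xi=2P_{a,i}(u(x))$. We call $x$ its *input* and $\xi$ its *output*.

**Lemma 1.** *In an exact run, $y(t)=u(x(t))$ with $x(t)\in\Gamma^N$ for every $t\ge1$. For $t\ge2$, each coordinate of $x(t)$ is the output of a step with input $x(t-1)$. Moreover, for any basis of $\Gamma$ there are transfer functions $\phi_{a,i,l}$ such that every step satisfies*

$$e_l(\xi)=\phi_{a,i,l}(x). \tag{3}$$

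*Proof.* The number $x_i(t)=(1+y_i(t))/(1-y_i(t))$ is positive and algebraic, and its logarithm is $2P_{a,i}(y(t-1))\in\mathcal W$. This gives the first two claims.

By (B), there are $\mathbb A$-linear maps $\lambda_l:\mathcal W\to\mathbb A$ that send $\log\theta_l$ to 1 and the other $\log\theta_{l'}$ to 0. Applying $\lambda_l$ to $\log\xi=2P_{a,i}(u(x))$ gives (3). □

Like the linear model of Alquézar and Sanfeliu, equation (3) comes from inverting the activation function. Its useful feature is that the left side is always rational.

### 2.3 Rational values of transfer functions

For a positive vector $s$, let $v(s)\in\mathbb R^R$ list the monomials $s^\alpha$ with $\alpha\in\{0,\dots,2k\}^N$. The next lemma replaces unknown coefficients by ones that are controlled by a few values.

**Lemma 2.** *Let $\phi$ be a transfer function and $\gamma\in\mathbb R_{>0}^N$. Let $s^{(1)},\dots,s^{(p)}\in\mathbb A_{>0}^N$, with $p\le R$, be such that the values $z_q=\phi(\gamma s^{(q)})$ are rational. Let $H\ge1$ bound the heights of all $s^{(q)}$ and $z_q$, and let $\mathcal S$ be the set of positive $s$ for which $v(s)$ lies in the span of the $v(s^{(q)})$.*

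*(i) There are a transfer function $\tilde\phi$ and a vector $\tilde\gamma\in\mathbb A_{>0}^N$, with $h(\tilde\gamma)\ll H$, such that $\phi(\gamma s)=\tilde\phi(\tilde\gamma s)$ on $\mathcal S$.*

*(ii) If the coordinates of the $s^{(q)}$ have bounded degree, then $|\phi(\gamma s)|\le e^{cH}$ on $\mathcal S$, for a constant $c$.*

*Proof.* Consider the conditions

$$\tilde\gamma>0,\qquad \tilde P\big(u(\tilde\gamma s^{(q)})\big)=z_q\quad\text{for }1\le q\le p,$$

whose unknowns are the coordinates of $\tilde\gamma$ and the coefficients of a polynomial $\tilde P$ of degree at most $k$ in each variable. They have the real solution $(\gamma,P)$. We choose another solution, one unknown at a time.

By Tarski–Seidenberg elimination, the values of the next unknown that extend to a solution are described by sign conditions on a fixed finite list of integer polynomials, specialized at the data and the earlier choices. Consider the real roots of those specializations that are not identically zero. The admissible set is nonempty, so it contains 0, a root, a root $\pm1$, or the mean of two roots. Choosing such a value each time, we obtain a solution of height $\ll H$ and of bounded degree over the field generated by the data.

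Let $\tilde\phi=\tilde A/B$ be the transfer function of $\tilde P$. The polynomial

$$A(\gamma s)B(\tilde\gamma s)-\tilde A(\tilde\gamma s)B(\gamma s)$$

is a linear form in $v(s)$. It vanishes at every $s^{(q)}$, and hence on $\mathcal S$. This proves (i).

In case (ii), the coefficients of $\tilde P$ have bounded degree and height $\ll H$, so their absolute values are at most $e^{c'H}$ for a constant $c'$. Since $|u|<1$ at positive arguments, (ii) follows from (i). □

The following theorem is the main tool. It shows that, on part of any long list of points, the rational values of $\phi$ are determined by coordinates of bounded degree whose height is controlled by that of the value. Lower bounds for the height of a rational function on a finitely generated group go back to Corvaja and Zannier (2005). Here we need uniformity in the coefficients, the group and the field.

**Theorem 1.** *There are constants $L$ and $D\ge1$ with the following property. Let $\Gamma\subset\mathbb A_{>0}$ be a group of rank at most $r$ that is closed under rational powers, and let $\phi$ be a transfer function. Take any list of $L$ points of $\Gamma^N$ at which $\phi$ is rational and nonzero.*

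*Then there are a sublist of $R+1$ points, a set $J\subseteq\{1,\dots,N\}$, a vector $\gamma\in\mathbb R_{>0}^N$ and a map $\mu:\Gamma^J\to\Gamma^N$ such that each $x$ in the sublist satisfies:*

*(i) $\phi(x)=\phi\big(\gamma\,\mu(x_J)\big)$;*

*(ii) all coordinates of $x_J$ and of $\mu(x_J)$ have degree at most $D$ and height at most $D\big(1+h(\phi(x))\big)$.*

*Proof.* See Appendix 1.

## 3 Limits on the Exact Representation of Finite State Machines

### 3.1 The uniform bound

**Theorem 2.** *For each type $(N,m,k)$ there are constants $T$ and $C$ such that, in every SLRNN of that type, at most $C$ states occur at the end of an exact run of length at least $T$.*

*Proof.* See subsections 3.2 and 3.3.

The bound counts the runs from all initial states together. Put $C'=C+\sum_{t<T}m^t$.

**Corollary 1.** *If every state reachable from the initial state of an SLRNN is exact, then at most $C'$ states are reachable. If more than $C'$ states are reachable, then some string of length at most $C'$ leads to a state with a transcendental coordinate.*

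*Proof.* By Theorem 2, exact runs from a given state reach at most $C'$ states. The set of states reached by strings of length at most $t$ grows strictly with $t$ until it contains all reachable states. In the second case, it therefore has more than $C'$ elements when $t=C'$, and they cannot all be exact. □

Thus, whatever output function is attached, networks of a given type recognize only finitely many languages on exact states, all of them regular. State splitting does not help. For example, with $m$ and $k$ fixed, the number of units needed to count exactly modulo $n$ tends to infinity with $n$. Taking $m=k=1$ gives the following dynamical statement.

**Corollary 2.** *For any real $N\times N$ matrix $W$ and real vector $b$, the periodic orbits of $y\mapsto\tanh(Wy+b)$ that lie in $\mathbb A^N$ have a total number of points bounded in terms of $N$ alone.*

### 3.2 Dependence of a step on its input

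We first choose a basis of $\Gamma$, using the constant $D$ of Theorem 1. As long as possible, let $\theta_l$ have least height among the elements of degree at most $D$ that are multiplicatively independent of $\theta_1,\dots,\theta_{l-1}$. Then complete the basis arbitrarily. Put

$$\|\xi\|=1+\max_l h\big(e_l(\xi)\big).$$

The next lemma uses the standard argument for small multiplicative relations (cf. Loxton and van der Poorten 1983).

**Lemma 3.** *Let $\xi\in\Gamma$ have degree at most $D$. Then $h(\theta_l)\le h(\xi)$ whenever $e_l(\xi)\ne0$, and $\|\xi\|\ll\log(2+h(\xi))$.*

*Proof.* Assume $\xi\neq1$, and let $p$ be the last index with $e_p(\xi)\ne0$. Then $\xi$ was a candidate when each of $\theta_1,\dots,\theta_p$ was chosen. So these have degree at most $D$ and height at most $h(\xi)$.

Put $\theta_0=\xi$ and take a relation $\prod_{l=0}^p\theta_l^{c_l}=1$ with rational $c_l$ and $\max|c_l|=1$. For any integer $Q\ge2$, Dirichlet's theorem gives integers $1\le q\le Q^{r+1}$ and $b_l$ with $|qc_l-b_l|\le1/Q$. The $b_l$ are not all zero. The positive number

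$$\beta=\prod_l\theta_l^{b_l}=\prod_l\theta_l^{\,b_l-qc_l}$$

has degree at most $D^{r+1}$ and height at most $(r+1)h(\xi)/Q$. By Northcott and Kronecker, a suitable $Q\ll2+h(\xi)$ forces $\beta=1$. Independence of the basis then gives $b_0\ne0$ and $e_l(\xi)=-b_l/b_0$, where all $|b_l|\le Q^{r+1}+1$. □

Call the coordinate $j$ of a step $(a,i,x,\xi)$ *tame* if

$$\deg x_j\le D\qquad\text{and}\qquad h(x_j)\le D\|\xi\|. \tag{4}$$

The *tame part* of the step is the pair $(J_0,x_{J_0})$, where $J_0$ is its set of tame coordinates. It determines the output up to a bounded ambiguity.

**Lemma 4.** *The steps with a given tame part have at most $mNL^r$ different outputs.*

*Proof.* Fix $a$, $i$ and $l$, and suppose that $e_l(\xi)=\phi_{a,i,l}(x)$ takes $L$ different nonzero values on these steps. Apply Theorem 1 to $L$ corresponding inputs. By (ii), the coordinates in $J$ are tame, so $J\subseteq J_0$. All members of the sublist then have the same $x_J$, and by (i) the same value, a contradiction. So for fixed $a$ and $i$, each $e_l(\xi)$ takes at most $L$ values, counting zero. □

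### 3.3 Length of the chains of dependence

By (4) and Lemma 3, an output of degree at most $D$ has exponentially larger height than any large tame input. We now show that a fixed network cannot repeat this growth many times.

**Lemma 5.** *Let $\ell=mNrL+r+1$. There is a constant $H_0$ such that no sequence $\xi_1,\dots,\xi_\ell$ of outputs of steps satisfies*

$$\deg\xi_p\le D,\quad h(\xi_p)\ge H_0\quad(1\le p\le \ell),\qquad h(\xi_{p-1})\le D\|\xi_p\|\quad(2\le p\le \ell).$$

*Proof.* Suppose that such a sequence exists, with $H_0\ge3$, and write $H_p=h(\xi_p)$ for $p\ge1$. No implied constant below depends on $H_0$. By Lemma 3,

$$H_{p-1}\ll\log H_p\qquad\text{for }2\le p\le\ell. \tag{5}$$

So $H_1<H_2<\dots<H_\ell$ if $H_0$ is large.

Discard $p=1$ and the at most $r$ indices $p$ for which the interval $(H_{p-1},H_p]$ contains some $h(\theta_l)$. For each remaining $p$, Lemma 3 shows that $\xi_p$ involves only basis elements of height at most $H_{p-1}$. Hence there is an $l$ for which $z_p=e_l(\xi_p)$ satisfies

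$$H_p\le r\,|z_p|\,H_{p-1}. \tag{6}$$

In particular $z_p\neq0$. Choose a step with output $\xi_p$. At least $L$ of the remaining indices share the same triple $(a,i,l)$.

Apply Theorem 1 to $\phi=\phi_{a,i,l}$ and the inputs of these steps. It gives $R+1$ indices with $z_p=\phi(\gamma s^{(p)})$, where the coordinates of $s^{(p)}$ have degree at most $D$. By Lemma 3, both $s^{(p)}$ and $z_p$ have height at most $D\|\xi_p\|\ll\log H_p$.

The $R+1$ vectors $v(s^{(p)})\in\mathbb R^R$ are nonzero. So one of them, not the first, lies in the span of its predecessors. Let $p$ be its index. The data of the predecessors have height $\ll\log H_{p-1}$, so Lemma 2(ii) gives $|z_p|\le H_{p-1}^{\,c}$ for a constant $c$. By (6) and (5),

$$H_p\le rH_{p-1}^{\,c+1}\ll(\log H_p)^{c+1}.$$

This is impossible when $H_0$ is large enough. □

*Proof of Theorem 2.* Let $S_0$ be the set of $\xi\in\Gamma$ with $\deg\xi\le D$ and $h(\xi)<H_0$. Its size is bounded, by Northcott's theorem. Let $S_{t+1}$ consist of $S_0$ and the outputs of all steps whose tame coordinates all have values in $S_t$. By Lemma 4,

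$$|S_{t+1}|\le|S_0|+mNL^r\,(|S_t|+1)^N. \tag{7}$$

Put $T=\ell+2$. We claim that in an exact run of length $T$, every coordinate of $x(T)$ lies in $S_{T-1}$.

Suppose that a coordinate $\xi_T$ does not. Then the step that produced it has a tame input value $\xi_{T-1}\notin S_{T-2}$, which is a coordinate of $x(T-1)$. Continuing backwards, we obtain coordinates $\xi_t\notin S_{t-1}$ of $x(t)$ for $1\le t\le T$, each tame in the step that produces the next.

For $t<T$, the number $\xi_t$ has degree at most $D$ and lies outside $S_0$, so $h(\xi_t)\ge H_0$. The $\ell$ outputs $\xi_2,\dots,\xi_{T-1}$ therefore contradict Lemma 5. This proves the claim.

A longer exact run ends with one of length $T$. So at most $|S_{T-1}|^N$ final states occur, and this number is bounded by (7). □

## 4 Exact Implementation of FSMs and the Role of the Hypotheses

### 4.1 Implementation with first-order SLRNNs

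The first-order construction of Alquézar and Sanfeliu (1995, Theorem 2) needs an activation function that vanishes at two points, so it does not cover $g_{s3}$. Their linear-system method does cover it if Minsky's (1967) arrangement of units is given non-orthogonal codes.

**Theorem 3.** *Every FSM with $n$ states and $m$ input symbols is implemented by a first-order SLRNN with $(m+1)n$ units of activation $g_{s3}$, rational weights and an affine output layer, whose activations always lie in $\{1/2,\,3/4,\,9/10\}$.*

*Proof.* We may work with $g=2g_{s3}-1$, for which $g(0)=0$, $g(1)=1/2$ and $g(2)=4/5$. Extend the transition function $\delta$ by a new symbol that sends every state to the start state. Index the units by symbol–state pairs $(b,p)$. Code the transition $(a,q)$ by the corresponding column of the matrix

$$Y_{(b,p),(a,q)}=g\big([a=b]+[q=p]\big)=\tfrac12[a=b]+\tfrac12[q=p]-\tfrac15[a=b][q=p],$$

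where brackets denote truth values. Each eigenvalue of $Y$ has the form $j/2-1/5$ with $j\in\{0,\,n,\,m+1,\,n+m+1\}$, so $Y$ is invertible. Hence a rational matrix $W$ satisfies

$$(WY)_{(b,p),(a,q)}=[\delta(a,q)=p].$$

Use $W$ as the recurrent weights, and let an input symbol $a'$ add $[a'=b]$ to the net input of unit $(b,p)$. The network then moves from the code of $(a,q)$ to the code of $(a',\delta(a,q))$. It is started at the code of any transition on the new symbol. The codes are linearly independent, so every output function is linear on them. □

The constant $C$ must be at least $m^N$, even for first-order networks with rational codes. Number the symbols $1,\dots,m$ and let

$$y_1(t)=g(a),\qquad y_{i+1}(t)=g\big(M_i\,y_i(t-1)\big),$$

where $M_i$ is a common denominator of the $m$ values taken by unit $i$. Start each unit at one of its values. All states are then rational, and they record the last $N$ symbols.

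### 4.2 Necessity of the hypotheses

- *The codes must be algebraic.* Take two units with net inputs $10s+5$ and $10s-5$, where $s=y_1-y_2-1$. Then $s$ evolves by $f(s)=\tanh(10s+5)-\tanh(10s-5)-1$. Since $f(\pm0.2)>0.8$ and $f(\pm0.8)<-0.8$, the image of each of the intervals $\pm[0.2,0.8]$ contains both. The usual covering argument gives, for every $n$, a cycle of length $n$ on which $s$ is positive exactly once. So one network counts modulo every $n$ on finite sets of real codes. By Corollary 2, all but finitely many of these cycles contain a transcendental activation.

- *The particular sigmoid matters.* One saturated-linear unit, $y\mapsto\min(1,\max(0,y+1/n))$, reaches $n+1$ rational states from 0. Strict monotonicity and exponential tails do not suffice either. Let $\hat g(\sigma)=3^\sigma/2$ for $\sigma\le0$ and $\hat g(\sigma)=1-3^{-\sigma}/2$ for $\sigma\ge0$. Put $j_0=0$, $j_{t+1}=3^{j_t}$ and $E=j_n$. The single unit $y\mapsto\hat g(2\cdot3^Ey-E)$ runs through the $n+1$ distinct rational values $\hat g(j_t-E)$, $0\le t\le n$.

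- *The bound must depend on $k$.* By polynomial interpolation, one unit of unrestricted order implements any transition function on rational codes, as in subsection 3.2 of Alquézar and Sanfeliu (1995).

## 5 Conclusions

Every FSM can be emulated exactly on rational codes by a sigmoid SLRNN, but a given architecture can do so only for machines of bounded size. This remains true with arbitrary real weights and algebraic codes of any length and degree. A sigmoid SLRNN that recognizes a non-regular language, or a sufficiently large regular one, must reach a transcendental activation after a bounded number of symbols.

The result concerns exact runs only. It does not limit encodings by regions or networks that round their activations. We have not evaluated $T$ and $C$, and the values implicit in the proof are far above the lower bound $m^N$. It remains open whether, for fixed $m$ and $k=1$, the optimal $C$ is singly exponential in $N$.

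## References

Alon, N., Dewdney, A.K., Ott, T.J. 1991. Efficient simulation of finite automata by neural nets. *Journal of the ACM* **38**, 495-514.

Alquézar, R., and Sanfeliu, A. 1995. An algebraic framework to represent finite state machines in single-layer recurrent neural networks. *Neural Computation* **7**, 931-949.

Baker, A. 1975. *Transcendental Number Theory.* Cambridge University Press.

Bombieri, E., and Gubler, W. 2006. *Heights in Diophantine Geometry.* Cambridge University Press.

Canci, J.K., and Vishkautsan, S. 2016. Scarcity of cycles for rational functions over a number field. arXiv:1604.03965.

Carrasco, R.C., Forcada, M.L., Valdés-Muñoz, M.A., Ñeco, R.P. 2000. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Computation* **12**, 2129-2174.

Corvaja, P., and Zannier, U. 2005. A lower bound for the height of a rational function at $S$-unit points. *Monatshefte für Mathematik* **144**, 203-224.

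Evertse, J.-H., Schlickewei, H.P., Schmidt, W.M. 2002. Linear equations in variables which lie in a multiplicative group. *Annals of Mathematics* **155**, 807-836.

Fefferman, C. 1994. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* **10**, 507-555.

Korsky, S.A., and Berwick, R.C. 2019. On the computational power of RNNs. arXiv:1906.06349.

Krumm, D., Marques, D., Moreira, C.G., Trojovský, P. 2023. Algebraic periodic points of transcendental entire functions. arXiv:2305.09614.

Laurent, M. 1984. Équations diophantiennes exponentielles. *Inventiones Mathematicae* **78**, 299-327.

Loxton, J.H., and van der Poorten, A.J. 1983. Multiplicative dependence in number fields. *Acta Arithmetica* **42**, 291-302.

Minsky, M. 1967. *Computation: Finite and Infinite Machines.* Prentice-Hall.

Morton, P., and Silverman, J.H. 1994. Rational periodic points of rational functions. *International Mathematics Research Notices* **1994** (2), 97-110.

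Nowak, F., Cotterell, R., Boumasmoud, R. 2026. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.

Omlin, C.W., and Giles, C.L. 1996. Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM* **43**, 937-972.

Siegelmann, H.T., and Sontag, E.D. 1995. On the computational power of neural nets. *Journal of Computer and System Sciences* **50**, 132-150.

Wang, X. 1991. Period-doublings to chaos in a simple neural network: an analytical proof. *Complex Systems* **5**, 425-441.

## Appendix 1. Proof of Theorem 1

We write $z=\phi(x)$ for the value attached to a member $x$ of the list. The plan is to obtain $z$ in three ways: from $x$, from a point of small height, and from a Galois conjugate of $x$. The three functions agree on a coset of a torus, and we compare their poles. The passage to cosets follows Laurent (1984). Recovering information about a sigmoid network from its complex poles is an idea used by Fefferman (1994).

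Steps 1, 2 and 4 each keep a constant fraction of the list, and these fractions do not depend on $L$. We fix $L$ so large that $R+1$ members survive. The constant $D$ is fixed afterwards.

**Step 1. Small height up to a common factor.** We find a sublist and a point $x^*\in\Gamma^N$ such that each member satisfies

$$z=\phi(x^*s)\qquad\text{for some } s\in\Gamma^N\text{ with } h(s)\ll h(z). \tag{8}$$

Consider the $R_0=2(k+1)^N$ monomials $x^\alpha z^\beta$ with $\alpha\in\{0,\dots,k\}^N$ and $\beta\in\{0,1\}$. For a sublist $\mathcal L$, let $\mathrm{Rel}(\mathcal L)$ be the space of their $\overline{\mathbb Q}$-linear combinations that vanish on $\mathcal L$. By (2), it contains $A(x)-zB(x)$.

Let $K$ bound the number of subspaces in (E2) for $p\le R_0$ and $\rho\le Nr+1$. Put $Q=2R_0K$ and $\varepsilon=\varepsilon_{R_0}$. Whenever a sublist containing at least a fraction $1/Q$ of the current list has a strictly larger space of relations, pass to it. This happens at most $R_0$ times. For the final list $\mathcal L$, any combination outside $\mathrm{Rel}(\mathcal L)$ vanishes on fewer than $|\mathcal L|/Q$ members.

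The space $\mathrm{Rel}(\mathcal L)$ is spanned by its nonzero elements of inclusion-minimal support. Choose a basis of such elements, and let $\sum_{l=0}^p c_lx^{\alpha_l}z^{\beta_l}$ be one of them, with all $c_l\neq0$. No monomial vanishes on the list, so $p\ge1$. For $1\le l\le p$ put

$$X_l=-(c_l/c_0)\,x^{\alpha_l-\alpha_0},\qquad Z_l=z^{\beta_l-\beta_0}.$$

Then $\sum_l X_lZ_l=1$ and $h(Z)\le h(z)$, and $X$ ranges in a group of rank at most $Nr+1$. We claim that

$$h(X)\le h(z)/\varepsilon \tag{9}$$

for all but at most $K|\mathcal L|/Q$ members.

If $p=1$, then $h(X)=h(Z)$ and there are no exceptions. If $p\ge2$, then by (E2) the points $XZ$ of the members that violate (9) lie in at most $K$ hyperplanes through the origin. Each hyperplane gives a nonzero combination of the monomials numbered $1,\dots,p$. By minimality of the support, this combination is outside $\mathrm{Rel}(\mathcal L)$. So it vanishes on fewer than $|\mathcal L|/Q$ members, and the claim follows.

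At least half of $\mathcal L$ therefore satisfies (9) for every basis relation. Keep these members, and let $x^*$ be one with least $h(z)$. Let $\mathcal A$ be the set of all differences $\alpha_l-\alpha_0$ from the basis relations. By (9),

$$h\big((x/x^*)^\alpha\big)\le2h(z)/\varepsilon\qquad\text{for }\alpha\in\mathcal A .$$

Let $\pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of $\mathcal A$, and put $s=\exp(\pi\log(x/x^*))$. Each $s_j$ is a product of rational powers of the numbers $(x/x^*)^\alpha$, $\alpha\in\mathcal A$. The exponents depend only on $\mathcal A$, for which there are boundedly many possibilities. Hence $s\in\Gamma^N$ and $h(s)\ll h(z)$.

Finally, $(x^*s)^\alpha=x^\alpha$ for all $\alpha\in\mathcal A$. So the pair $(x^*s,z)$ satisfies every basis relation, and therefore also $A-zB=0$. Since $B>0$ at positive points, (8) follows.

**Step 2. Removal of the common factor.** Order the list by nondecreasing $h(z)$. Call a member a *pivot* if its vector $v(s)$ is outside the span of the earlier ones. The pivots divide the list into at most $R$ blocks, each beginning with a pivot. Keep the longest block.

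Apply Lemma 2(i), with $\gamma=x^*$, to the pivots up to and including the first member of this block. Their values $h(z)$ do not exceed that of any member of the block. Writing $\tilde x=\tilde\gamma s$, we obtain for every member of the block

$$z=\tilde\phi(\tilde x),\qquad h(\tilde x)\ll1+h(z). \tag{10}$$

The points $\tilde x$ are positive and lie in a group of rank at most $Nr+1$.

**Step 3. Choice of a conjugation.** Consider the subgroups of $(\mathbb C^*)^{3N}$ defined by systems of equations $\omega^\alpha=1$ with $\alpha\in\{-k,\dots,k\}^{3N}$. Let $\mathcal G$ be the finite set of their identity components. There is a constant $M$ such that, on each $G\in\mathcal G$, every nonconstant coordinate function is a power $\chi^p$ of a primitive character $\chi$ of $G$, with $|p|\le M$.

Let $F$ be a finite Galois extension of $\mathbb Q$ containing the coordinates of all members $x$ and the coefficients of $\phi$. Put $D_0=64LN^2M^4$. We claim that some $\tau\in\mathrm{Gal}(F/\mathbb Q)$ satisfies, for all members $x$, all $j,l$, and all integers $0<|p|,|q|\le2M$,

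$$x_j^{\,q}=(\tau x_l)^p\quad\Longrightarrow\quad\deg x_j\le D_0. \tag{11}$$

Fix $x,j,l,p,q$ with $\deg x_j>D_0$. If the equation holds for some $\tau$, then $\deg x_l>D_0/(2M)$. For a uniformly random $\tau$, the number $\tau x_l$ is uniform among the conjugates of $x_l$, and at most $2M$ of them solve the equation. So the equation holds with probability less than $4M^2/D_0$. There are at most $16LN^2M^2$ choices of $x,j,l,p,q$, and the union bound proves the claim.

Fix such a $\tau$, and let $\phi^\tau=A^\tau/B$ be obtained by conjugating the coefficients of $\phi$. No coordinate of $\tau x$ equals $-1$, and $\phi^\tau(\tau x)=z$ because $z$ is rational.

**Step 4. Passage to a coset.** The points $\omega=(x,\tilde x,x')$, with $x'=\tau x$, lie in a group of rank at most $3Nr+1$. They satisfy

$$A(x)B(\tilde x)-\tilde A(\tilde x)B(x)=0,\qquad A(x)B(x')-A^\tau(x')B(x)=0. \tag{12}$$

For each point, partition the nonzero terms of each equation into minimal vanishing sums. By (E1), the ratios of the monomials within such a sum take boundedly many values. Sort the points by their partitions and these ratios.

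Each class lies in a coset of one of the subgroups considered in Step 3, and (12) holds on that whole coset. These subgroups have boundedly many components. So a constant fraction of the points lies in a single coset $\Omega$ of some $G\in\mathcal G$, on which (12) holds identically. Keep $R+1$ of these points. Denote one of them by $\omega^\circ$, and its first block by $x^\circ$.

**Step 5. Comparison of poles.** Identify $\Omega=\omega^\circ G$ with the torus $G$. Its ring of Laurent polynomials has unique factorization. No coordinate of $\omega^\circ$ is $-1$, so none of $B(x)$, $B(\tilde x)$, $B(x')$ vanishes identically on $\Omega$. By (12),

$$f=\phi(x)=\tilde\phi(\tilde x)=\phi^\tau(x')$$

is a single rational function on $\Omega$. Its denominator in lowest terms divides each of $B(x)$, $B(\tilde x)$ and $B(x')$.

Every irreducible factor of this denominator therefore has the form $\chi-c$, with $\chi$ a primitive character and $c\neq0$. If $\chi-c$ divides $1+\omega_j$ for a coordinate function $\omega_j$, then

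$$\omega_j=-(\chi/c)^p\ \text{ on }\Omega,\qquad\text{with } 0<|p|\le M. \tag{13}$$

To see this, take $\chi$ as the first of a system of coordinates on $G$. The monomial $\omega_j$ equals $-1$ wherever $\chi=c$, so it involves no other coordinate. It is not constant, since $\omega_j^\circ\ne-1$.

Let $J$ be the set of $j\le N$ for which $1+x_j$ shares an irreducible factor with the denominator of $f$. That factor also divides some $1+\tilde x_l$ and some $1+x'_{l'}$. By (13), each $j\in J$ thus satisfies identities

$$x_j^{2q}=\tilde x_l^{\,2p},\qquad x_j^{2q'}=(x'_{l'})^{2p}\qquad\text{on }\Omega,$$

with $0<|p|,|q|,|q'|\le M$. Evaluating them at our points and using (10) and (11), we get

$$h(x_j)\ll1+h(z),\qquad\deg x_j\le D_0\qquad\text{for }j\in J. \tag{14}$$

**Step 6. The coordinates in $J$ determine the value.** Let $V=\{\log|g|:g\in G\}$. This is a rational subspace of $\mathbb R^{3N}$, and $e^w\in G$ for $w\in V$. Let $V_0=\{w\in V:w_J=0\}$.

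Fix $w\in V$ and an integer vector $\nu\in V_0$, and consider

$$\lambda\longmapsto f\big(\omega^\circ e^{w+\nu\log\lambda}\big)\qquad\text{for }\lambda>0.$$

The denominator of $f$ divides a power of $\prod_{j\in J}(1+x_j)$, which is a nonzero constant along this curve. So the function is a Laurent polynomial in $\lambda$. The first block of coordinates stays positive, so $|u(x_j)|<1$ for all $j$, and by (2) the function has a finite supremum in absolute value. It is therefore independent of $\lambda$. Since $V_0$ is spanned by integer vectors, $f(\omega^\circ e^w)$ depends only on $w_J$.

Choose a rational linear map $E:\mathbb R^J\to V$, depending only on $G$ and $J$, such that $(Ew_J)_J=w_J$ for all $w\in V$. Let $\mu(x_J)$ be the first block of $\exp(E\log x_J)$, and put $\gamma=x^\circ/\mu(x^\circ_J)$.

For each of our $R+1$ points $\omega$, the vector $w=\log|\omega/\omega^\circ|$ lies in $V$ and has first block $\log(x/x^\circ)$. Hence

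$$\phi(x)=f(\omega^\circ e^w)=f(\omega^\circ e^{Ew_J})=\phi\big(\gamma\,\mu(x_J)\big),$$

which is (i).

There are boundedly many pairs $(G,J)$. So the coordinates of $\mu(x_J)$ are products of rational powers of the $x_j$, $j\in J$, whose exponents have bounded numerators and denominators. Statement (ii) now follows from (14), for a sufficiently large constant $D$. □
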